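# Relaxation schemes for switching constraints under mesh refinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems with an $H^1$ cost whose two controls satisfy $uv=0$ pointwise. The controls are discretized by linear finite elements, and the constraint is relaxed at the nodes. Within a class of relaxations containing those of Scholtes, Steffensen–Ulbrich, and Kanzow–Schwartz, we determine which remain reliable when the mesh size $h$ and the relaxation width $\tau$ vanish together.

Suppose that the profile of the relaxed set is differentiable and $\tau/h\to\infty$. Then uniformly bounded, weakly convergent sequences of KKT points converge strongly in $H^1_{\rm loc}$. Their limits satisfy a necessary optimality condition which includes stationarity with respect to the position of the switching interface. This holds in every dimension, on quasi-uniform meshes with nonpositive off-diagonal stiffness entries, if the lower-order part of the objective has bounded and consistent discrete gradients. If either of the two conditions is dropped, the conclusion fails in every dimension. Scholtes' scheme $|uv|\le t$ therefore has the sharp threshold $t/h^2\to\infty$, while no parameter choice works for the Kanzow–Schwartz scheme. The main tool is a finite element version of the Alt–Caffarelli–Friedman estimate.

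**MSC:** 49M25, 65K05, 65N30, 90C33.

## 1 Introduction

We study the switching-constrained problem

$$
\begin{aligned}
J(U):=\tfrac12\int_\Omega|\nabla U|^2+F(U)&\to\min,\qquad U=(u,v)\in H^1(\Omega)^2,\\
uv&=0\quad\text{a.e. on }\Omega .
\end{aligned}\tag{SC}
$$

Here $\Omega\subset\mathbb R^d$ is a bounded polyhedral Lipschitz domain, and $F\colon L^2(\Omega)^2\to\mathbb R$ is continuously differentiable. Boundary values may be prescribed in addition. Typically, $F$ is a tracking term containing a control-to-state map. Problems of this type arise for time-dependent switching controls [9] and, with the extra constraints $u,v\ge0$, for complementary controls [8].

Discretization turns (SC) into a mathematical program with switching constraints. Kanzow, Mehlitz, and Steck [13] adapted the relaxations of Kanzow and Schwartz [14], Scholtes [18], and Steffensen and Ulbrich [19] to such programs. Under tailored constraint qualifications, the first has M-stationary limits, whereas the other two may yield points that are only weakly stationary. Inexact subproblem solutions, stability, and disjunctive variants are studied for complementarity constraints in [15, 16, 17]. All these results concern a fixed finite-dimensional program.

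They leave open whether the computed points approximate anything meaningful for (SC). In the heat equation experiment of [13], the solvers returned a very large number of different points. Indeed, *every* assignment of the nodes to $u$ or $v$ can produce a strict, strongly stationary local minimizer of the discrete problem (Theorem 4.3). Discrete stationarity then says nothing about where to switch. A minimizer of (SC), in contrast, satisfies $|\nabla u|=|\nabla v|$ across a smooth switching interface. Even Bouligand stationarity in $H^1$ misses this condition (Example 2.3).

We characterize the relaxations which recover it. A scheme is described by a convex profile $\theta$ and a width $\tau$. Under the mesh, boundedness, and consistency requirements of Assumption 3.1, limits of first-order points are guaranteed to be *geodesically stationary* (Definition 2.1) if and only if

$$\theta\text{ is differentiable}\qquad\text{and}\qquad \tau/h\to\infty .$$

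No second-order condition, strict complementarity, or regularity of the interface is needed. The conclusion concerns the interior of $\Omega$. For intervals and boxes with free boundary values, it extends to the boundary. Thus, under mesh refinement, the scheme with the best finite-dimensional guarantee in [13] is the one among these three that fails.

Several ideas come from other areas.

- Without discretization, the interface condition is known for limits of strongly competing elliptic systems [6, 20].
- Convexity of the energy of tree-valued maps goes back to Gromov and Schoen [12].
- Mesh-induced pinning of interfaces was quantified for phase-field energies by Braides and Yip [3].
- Theorem 3.3 is a discrete counterpart of the estimates of Alt, Caffarelli, and Friedman [1] and of Caffarelli, Jerison, and Kenig [5]. The use of a Gaussian weight comes from Caffarelli's parabolic formula and the approach of Beckner, Kenig, and Pipher, see [7, Chapter 12].

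We are not aware of an earlier finite element version of this estimate.

Section 2 introduces the stationarity concept and two known tools. Section 3 proves convergence, and Section 4 shows that both conditions are necessary. Section 5 discusses the limits of the results.

## 2 Notation and preliminaries

### 2.1 Basic notation

We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell^1$ norms, and $r^\pm:=\max(\pm r,0)$. The Bouligand tangent cone is $\mathcal T_K(z)$, and its polar is $\mathcal T_K(z)^\circ$. The letter $c$ denotes positive constants that may change. We set

$$\mathcal E(u,w):=\int\nabla u\cdot\nabla w,\qquad E(U):=\tfrac12\int|\nabla U|^2 .$$

For a conforming triangulation of $\Omega$, let $\varphi_x$ be the piecewise linear basis function of the node $x$. Let $I$ be nodal interpolation, and put $m_x:=\int\varphi_x$ and $\kappa_{xy}:=-\mathcal E(\varphi_x,\varphi_y)$.

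Fix $\varrho>0$. The triangulation is *admissible with mesh size* $h\le1$ if every simplex has diameter at most $h$ and contains a ball of radius $\varrho h$, and if $\kappa_{xy}\ge0$ for $x\neq y$. The sign condition holds for nonobtuse meshes. One example is the Kuhn triangulation of a uniform grid, which gives the usual finite difference Laplacian at interior nodes.

On an edge $xy$, write $[u]:=u_x-u_y$ and $\langle u\rangle:=(u_x+u_y)/2$. Finite element functions satisfy

$$\mathcal E(u,w)=\sum_{xy}\kappa_{xy}[u][w],\qquad \mathcal E(u,\varphi_x)=\sum_y\kappa_{xy}(u_x-u_y).$$

For Lipschitz $\chi$, freezing $\chi$ on each simplex gives

$$\Big|\sum_{xy}\kappa_{xy}\langle\chi\rangle[u]^2-\int\chi|\nabla u|^2\Big|\le c\,h\operatorname{Lip}(\chi)\int|\nabla u|^2. \tag{2.1}$$

For nodal values $u_x$, let $\bar u$ be the step function equal to $u_x$ on the barycentric dual cell of $x$. This cell has measure $m_x$, and $\|\bar u-u\|_{L^2}\le h\|\nabla u\|_{L^2}$.

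### 2.2 Stationarity for switching constraints in $H^1$

Let $C:=\{z\in\mathbb R^2\mid z_1z_2=0\}$, and let $X$ be the set of $H^1$ maps with values in $C$. The shortest path in $C$ from $a$ to $b$ has length $|a-b|_1$. If it is parametrized on $[0,1]$ and $a=(a_1,0)\ne0$, its initial velocity is

$$\zeta(a,b)=\big(b_1-a_1-\operatorname{sgn}(a_1)|b_2|,\;0\big).$$

The formula for $a=(0,a_2)\neq0$ is symmetric. For $p\in\mathbb R^2$, define

$$\omega(p;a,b):=\begin{cases}p\cdot\zeta(a,b)&\text{if }a\ne0,\\ |p|\,|b|&\text{if }a=0.\end{cases}$$

This function is Lipschitz in $b$ with constant $\sqrt2|p|$, and it vanishes for $b=a$.

**Definition 2.1.** A point $U\in X$ is *geodesically stationary (G-stationary)* if

$$E(V)-E(U)+\int\omega(\nabla F(U);U,V)\ge0 \tag{2.2}$$

for all $V\in X$ with $V-U\in H_0^1(\Omega)^2$. It is *G-stationary up to the boundary* if (2.2) holds for all $V\in X$.

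**Lemma 2.2.** *Local minimizers of (SC) in $H^1$ are G-stationary, and they are so up to the boundary if the boundary values are free. Moreover, every G-stationary $U$ has the following properties, where $P=(p,q):=\nabla F(U)$.*

*(a) (Weak stationarity.) For all $\xi\in C_c^\infty(\Omega)$,*
$$\mathcal E(u,\xi u)+\int p\,\xi u=0=\mathcal E(v,\xi v)+\int q\,\xi v .$$

*(b) (Stationarity of the interface.) For all $\xi\in C_c^\infty(\Omega)^d$,*
$$\int\sum_{i,j}\partial_iU\cdot\partial_jU\,\partial_i\xi_j-\tfrac12|\nabla U|^2\operatorname{div}\xi+P\cdot(\nabla U\,\xi)=0 .$$
*For $d=1$, this says $(\frac12|U'|^2)'=P\cdot U'$, so $|U'|$ has a continuous representative.*

*(c) If $F=\frac\alpha2\|\cdot\|_{L^2}^2$ with $\alpha\ge0$, then $U$ is a global minimizer for its boundary values.*

*Proof.* Let $U$ be a local minimizer, and let $U_\sigma(x)$ lie at the fraction $\sigma$ of the shortest path from $U(x)$ to $V(x)$. Distances between geodesics in a tree are convex, so $U_\sigma\in X$ and
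$$|\partial_iU_\sigma|_1\le(1-\sigma)|\partial_iU|_1+\sigma|\partial_iV|_1 .$$
For maps in $X$, the $\ell^1$ and Euclidean norms of each partial derivative agree a.e. Hence $E(U_\sigma)\le(1-\sigma)E(U)+\sigma E(V)$. Together with convergence in $L^2$, this gives $U_\sigma\to U$ in $H^1$. By dominated convergence, $(U_\sigma-U)/\sigma$ tends in $L^2$ to $\zeta(U,V)$ on $\{U\ne0\}$ and to $V$ on $\{U=0\}$. Now (2.2) follows from $J(U_\sigma)\ge J(U)$.

For (a), insert $V=((1+\sigma\xi)u,v)$ and $V=(u,(1+\sigma\xi)v)$ with small $\sigma$ of either sign.

For (b), insert $V_\sigma=U\circ(\mathrm{id}+\sigma\xi)$. Then $(V_\sigma-U)/\sigma\to\nabla U\xi$ in $L^2$, and this limit vanishes a.e. on $\{U=0\}$. The difference $\omega(P;U,V_\sigma)-P\cdot(V_\sigma-U)$ is bounded by $3|P||V_\sigma-U|$ and vanishes where $|V_\sigma-U|<|U|$. Its integral is therefore $o(\sigma)$. Differentiating $E(V_\sigma)$ by a change of variables gives the identity.

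Finally, (c) follows from $\omega(\alpha a;a,b)\le\frac\alpha2(|b|^2-|a|^2)$. ∎

**Example 2.3.** Let $\Omega=(-1,1)^d$, $F=0$, and $U(x)=(\lambda x_1^+,\mu x_1^-)$ with distinct $\lambda,\mu>0$. The integral in (b) equals $\frac12(\mu^2-\lambda^2)\int_{\{x_1=0\}}\xi_1$, so $U$ is not G-stationary.

Now let $d=1$ and fix the boundary values. Convergence in $H^1$ is uniform, so every Bouligand tangent direction at $U$ has first component zero on $[-1,0]$ and second component zero on $[0,1]$. Thus $J'(U)$ vanishes on the entire tangent cone.

### 2.3 Two auxiliary results

The first tool is due to Bishop [2, Theorem 2.1]. Its consequences can be found in [4, Chapters II.1 and II.2].

**Lemma 2.4.** *Let $Y\subset\mathbb R^2$ be a closed Jordan domain in which any two points are joined by a rectifiable path. With its length metric, $Y$ is a CAT(0) space. In particular, geodesics are unique, and the distance between two constant-speed geodesics is a convex function of the parameter.*

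Let $\gamma$ denote the standard Gaussian measure on $\mathbb R^d$ as well as its density. Set $S_0:=e^{-3}/4$, and define $\psi(S):=3$ for $S\le S_0$ and $\psi(S):=2(1-S)$ otherwise.

**Lemma 2.5.** *Every compactly supported Lipschitz function $f$ satisfies*
$$\int|\nabla f|^2\,d\gamma\ge\psi\big(\gamma(\{f\ne0\})\big)\int f^2\,d\gamma .$$

*Proof.* By the Friedland–Hayman inequality [11], see also [1, Section 5], an open subset of $\mathbb S^{m-1}$ with normalized measure $S$ has first Dirichlet eigenvalue at least $\alpha(\alpha+m-2)$. Here
$$\alpha=\tfrac12\log\tfrac1{4S}+\tfrac32\quad(S\le\tfrac14),\qquad\alpha=2(1-S)\quad(S\ge\tfrac14).$$
This $\alpha$ is continuous in $S$ and at least $\psi(S)$. Apply the inequality to $f(\sqrt m\,y_1,\dots,\sqrt m\,y_d)$ and divide by $m$. As $m\to\infty$, the law of the argument converges to $\gamma$ in total variation. ∎

## 3 The relaxation schemes and their convergence properties

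### 3.1 On the relaxation schemes

A *profile* is a convex, $1$-Lipschitz function $\theta\colon\mathbb R\to\mathbb R$ with $\theta(r)\ge|r|$ and $\theta(0)=2$. Its one-sided slopes tend to $\pm1$ at $\pm\infty$. For a width $\tau>0$, put

$$\Phi_\tau(z):=z_1+z_2-\tau\,\theta\Big(\frac{z_1-z_2}\tau\Big),\qquad K_\tau:=\{z\mid\Phi_\tau(|z_1|,|z_2|)\le0\}.$$

The function $\Phi_\tau$ is concave and nondecreasing in both variables, and

$$2\min(z_1,z_2)-2\tau\le\Phi_\tau(z)\le2\min(z_1,z_2).\tag{3.1}$$

Hence $C\subset K_\tau\subset\{\min(|z_1|,|z_2|)\le\tau\}$. The three schemes from [13] arise as follows, where $\phi$ is the smoothed absolute value of [13, Section 4.2].

| Scheme | Profile $\theta(r)$ | Width $\tau$ |
|---|---|---|
| Scholtes | $\sqrt{r^2+4}$ | $\sqrt t$ |
| Steffensen–Ulbrich | $\phi(r;2/\phi(0;1))$ | $t\,\phi(0;1)/2$ |
| Kanzow–Schwartz | $\lvert r\rvert+2$ | $t$ |

Given a differentiable approximation $F_h$ of $F$, the surrogate problem for finite element functions $U$ is

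$$E(U)+F_h(U)\to\min,\qquad U_x\in K_\tau\ \text{ for all nodes }x.\tag{P$(h,\tau)$}$$

Write $m_xP_x:=\partial F_h(U)/\partial U_x$. Every local minimizer, and every KKT point for any description of $K_\tau$ by $C^1$ inequalities, satisfies

$$N_x:=-\mathcal E(U,\varphi_x)-m_xP_x\in\mathcal T_{K_\tau}(U_x)^\circ\tag{3.2}$$

at all nodes whose values are not prescribed.

**Assumption 3.1.** We are given admissible triangulations with mesh sizes $h_k\to0$, widths $\tau_k\to0$, finite element functions $U_k$ with nodal values in $K_{\tau_k}$, and nodal vectors $P_k$, such that:

1. condition (3.2) holds at all interior nodes;
2. $|U_k|\le M$ and $|P_k|\le M$ for some constant $M$;
3. $U_k\rightharpoonup U$ in $H^1$, and $\bar P_k\to\nabla F(U)$ in $L^2$.

By (3.1), the limit $U$ belongs to $X$. Residuals $m_xr_x$ in (3.2) can be absorbed into $P_k$ if $\max_x|r_x|\to0$ at any rate.

If $F_h=F$, then $P_x=m_x^{-1}\int\nabla F(U_k)\varphi_x$. The conditions on $P_k$ then follow from those on $U_k$ whenever $\nabla F$ preserves boundedness in $L^\infty$. This is the case for the heat equation problem of [13, Section 5.2.2]. There $d=1$, so every sequence of KKT points with bounded objective values has a subsequence satisfying Assumption 3.1.

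**Lemma 3.2.** *Let $U=(u,v)$ satisfy (3.2) at a node $x$, with $|P_x|\le M$. Then*
$$\mathcal E(I|u|,\varphi_x)\le Mm_x-|N_{x,1}|,\qquad \mathcal E\big(I(|u|-A)^+,\varphi_x\big)\le Mm_x\quad(A\ge0).$$
*The same holds for $v$ and $N_{x,2}$.*

*Proof.* The direction $(-u_x,0)$ is tangent to $K_\tau$, so $N_{x,1}u_x\ge0$. If $u_x\ne0$, the nonnegativity of the $\kappa_{xy}$ gives $\mathcal E(I|u|,\varphi_x)\le\operatorname{sgn}(u_x)\mathcal E(u,\varphi_x)$. If $u_x=0$, it gives $\mathcal E(I|u|,\varphi_x)\le-|\mathcal E(u,\varphi_x)|$. In both cases, (3.2) yields the first inequality.

The left side of the second inequality is nonpositive if $|u_x|\le A$. Otherwise, it is at most $\mathcal E(I|u|,\varphi_x)$. ∎

### 3.2 A product estimate on finite element meshes

The surrogate problem constrains only nodal values, so the segment between two adjacent values may leave $K_\tau$. The next theorem will show that it leaves by at most $O(h)$, although we have no uniform bound on $\nabla u$ or $\nabla v$.

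**Theorem 3.3.** *Let $w_1,w_2$ be finite element functions on an admissible triangulation. Suppose that $0\le w_i\le M$, that $w_1w_2=0$ at all nodes, and that $\mathcal E(w_i,\varphi_x)\le Mm_x$ at all interior nodes. Then*
$$w_1(x)\,w_2(y)\le c\,M^2h^2$$
*for all adjacent nodes $x,y$ with $\operatorname{dist}(x,\partial\Omega)\ge r>0$. The constant depends only on $d$, $\varrho$, and $r$.*

*Proof.* Assume $M=1$, $x=0$, and $w_i\not\equiv0$. Extend $w_i$ by zero outside $\Omega$, and define
$$H_i(s):=\int w_i(\sqrt s\,z)^2\,d\gamma(z),\qquad A_i(s):=\sqrt{H_i(s)}+\frac s{S_0},\qquad\Psi(s):=\frac{A_1(s)A_2(s)}s .$$
Equivalence of norms on a simplex gives $w_1(x)w_2(y)\le ch^2\Psi(h^2)$. Let $s_0$ maximize $\Psi$ on $[h^2,1]$. It suffices to bound $\Psi(s_0)$.

Put $a_i:=\sqrt{H_i}/A_i$ and $\varepsilon:=\max(h/\sqrt s,\,s)$. We claim that

$$s\Psi'(s)/\Psi(s)\ge-c\sqrt\varepsilon\qquad\text{if }s\in[s_0,1]\text{ and }a_1(s),a_2(s)\ge\tfrac12.\tag{3.3}$$

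To see that this suffices, let $s_1$ be the first point of $[s_0,1]$ where some $a_i\le\frac12$, or $s_1=1$ if there is none. In both cases, $A_i(s_1)\le2s_1/S_0$ for some $i$. Since $H_1,H_2\le1$, we get $\Psi(s_1)\le c$. As $\int_{h^2}^1\sqrt\varepsilon\,ds/s\le6$, integrating (3.3) over $[s_0,s_1]$ gives $\Psi(s_0)\le c$.

The functions $s^{d/2}H_i(s)$, and hence $s^{d/4}A_i(s)$, are nondecreasing. Thus $s\Psi'/\Psi\ge-1-d/2$ everywhere, and we need to prove (3.3) only for small $\varepsilon$.

*Step 1: tail bounds.* Let $s_0\le s\le\sigma\le1$. The maximality of $s_0$ and the monotonicity just noted give
$$A_1(\sigma)\le\frac\sigma{s_0}\,\frac{A_1(s_0)A_2(s_0)}{A_2(\sigma)}\le\Big(\frac\sigma{s_0}\Big)^{1+d/2}A_1(s),$$
and likewise for $A_2$. We also have $\sqrt{H_i}\le1\le\min\{A_i(1),A_i(s)/s\}$ on $(0,\infty)$. Consequently,
$$\sqrt{H_i(\rho^2s)}\le(\rho/\varepsilon)^{d+2}A_i(s)\qquad(\rho\ge1).$$

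Fix $s$, and set $W_i(z):=w_i(\sqrt s z)/A_i(s)$. These functions live on a mesh of size $\eta:=h/\sqrt s\le\varepsilon$, and
$$\int W_i^2\,d\gamma=a_i^2,\qquad\int_{B_\rho}W_i^2\,dz\le c(\rho/\varepsilon)^{3d+4}\quad(\rho\ge1).$$
Let $L:=\varepsilon^{-1/4}$. Since $L\sqrt s\le\varepsilon^{1/4}$, the ball $B_{5L}$ lies in the rescaled domain. For nonnegative finite element functions $g$ supported in this ball,

$$\mathcal E(W_i,g)\le\lambda_i\int g\,dz,\qquad\lambda_i:=s/A_i=S_0(1-a_i).\tag{3.4}$$

On every edge $xy$, we have $[\chi W]^2=[W][\chi^2W]+W_xW_y[\chi]^2$. Taking $g=I(\chi^2W_i)$ with a cutoff $\chi$ therefore gives
$$\int_{B_{3L}}|\nabla W_i|^2\le c\int_{B_{4L}}(1+W_i^2).$$
Since $e^{-L^2/4}$ decays faster than every power of $\varepsilon$, we conclude that

$$\int_{|z|>L}(1+|z|^2)W_i^2\,d\gamma+\int_{L<|z|<3L}|\nabla W_i|^2\,d\gamma\le c\varepsilon.\tag{3.5}$$

*Step 2: a differential inequality.* We drop the index $i$ and put
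$$D:=\int_{B_{3L}}|\nabla W|^2\,d\gamma,\qquad Q:=\tfrac12\int W^2\Delta\gamma\,dz=\frac{sH'(s)}{A(s)^2}.$$
The last equality is the heat equation for the Gaussian kernel.

Let $\chi$ be a smooth cutoff equal to $1$ on $B_L$ and supported in $B_{2L}$, and set $G:=\chi\gamma$. Then $|\nabla G|+|\nabla^2G|\le cL^2\gamma$. On each simplex meeting $B_{2L}$, the density $\gamma$ varies by a bounded factor and $W$ is affine. The interpolation error and its gradient therefore satisfy
$$|I(GW)-GW|+|\nabla(I(GW)-GW)|\le c\eta L^2\gamma\,(W+|\nabla W|).$$
Note that $\eta L^2\le\sqrt\varepsilon$. Using $g=I(GW)$ in (3.4), we obtain
$$\int G|\nabla W|^2-\tfrac12\int W^2\Delta G=\mathcal E(W,GW)\le\lambda a+c\sqrt\varepsilon\,(1+D).$$
By (3.5), the left side is at least $D-Q-c\varepsilon$. Moreover, $sA'/A=Q/(2a)+1-a$ and $a\ge\frac12$. With $\beta:=1-S_0/2$, it follows that

$$\frac{sA_i'}{A_i}\ge(1-c\sqrt\varepsilon)\frac{D_i}{2a_i}+\beta(1-a_i)-c\sqrt\varepsilon.\tag{3.6}$$

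If $D_1+D_2\ge2$, summing (3.6) proves (3.3). We may thus assume $D_1+D_2<2$.

*Step 3: disjointness.* Set $f_i:=\chi\,(W_i-\sqrt\varepsilon)^+$ and $S_i:=\gamma(\{f_i>0\})$. At each vertex, one of the $W_i$ vanishes. Hence $\min_iW_i\le\varepsilon\max_i|\nabla W_i|$ on each simplex. Where $f_1f_2>0$, this forces $\max_i|\nabla W_i|^2\ge1/\varepsilon$. That set therefore has Gaussian measure at most $2\varepsilon$, and
$$S_1+S_2\le1+2\varepsilon .$$

By (3.5), $\|f_i\|_{L^2(\gamma)}\ge a_i-c\sqrt\varepsilon$ and $\|\nabla f_i\|^2_{L^2(\gamma)}\le D_i+c\varepsilon$. Lemma 2.5 gives $D_i\ge\psi(S_i)a_i^2-c\sqrt\varepsilon$. Thus (3.6) implies
$$sA_i'/A_i\ge q_i-c\sqrt\varepsilon,\qquad q_i:=\tfrac12a_i\psi(S_i)+(1-a_i)\beta\ge0 .$$

It remains to show $q_1+q_2\ge1-2\varepsilon$. If some $S_i\le S_0$, then $q_i\ge\frac34+\frac\beta2\ge1$. Otherwise, $\frac12\psi(S_i)=1-S_i\le\beta$ for both indices. Then $q_i\ge1-S_i$, and the sum is at least $1-2\varepsilon$. This proves (3.3). ∎

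**Corollary 3.4.** *Let Assumption 3.1 hold, and let $\Omega'\subset\Omega$ be compact. There is $c_0>0$ such that, with $\delta_k:=c_0h_k$,*
$$\Phi_{\tau_k}(|z_1|,|z_2|)\le2\delta_k$$
*for every $z$ on the segment between the values of $U_k$ at adjacent nodes in $\Omega'$. If $\Omega$ is a box and (3.2) holds at all nodes, one can take $\Omega'=\overline\Omega$.*

*Proof.* Suppose the inequality fails, and put $A_i:=|z_i|-\delta_k$. Then $\Phi_{\tau_k}(A_1,A_2)>0$, so $A_1,A_2>0$ by (3.1). By monotonicity of $\Phi_{\tau_k}$, the functions
$$w_1:=I(|u_k|-A_1)^+,\qquad w_2:=I(|v_k|-A_2)^+$$
have product zero at every node. Lemma 3.2 shows that Theorem 3.3 applies to them. Each $w_i$ is at least $\delta_k$ at one endpoint of the edge, so $\delta_k^2\le cM^2h_k^2$. This is false for large $c_0$.

For a box, reflect the mesh and the $w_i$ across the faces. The hypotheses of Theorem 3.3 persist, and $\overline\Omega$ lies in the interior of the enlarged box. ∎

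### 3.3 Convergence properties

In this subsection, $\theta$ is differentiable and $\tau_k/h_k\to\infty$. Then $\delta_k/\tau_k\to0$. Also, $\theta'$ is continuous, monotone, and bounded, hence uniformly continuous.

Our test directions come from geodesics in the slightly enlarged set
$$Y_k:=\{z\in[-R,R]^2\mid\Phi_{\tau_k}(|z_1|,|z_2|)\le2\delta_k\},$$
where $R>1$ is fixed. This set is star-shaped with a continuous positive radial function, so Lemma 2.4 applies.

Let $a\in K_{\tau_k}$ and $b\in C$ both lie in $[1-R,R-1]^2$. Then $a$ is an interior point of $Y_k$, so the geodesic from $a$ to $b$ starts with a straight segment. Let $\zeta_k(a,b)$ be its initial velocity when it is parametrized on $[0,1]$.

**Lemma 3.5.** *For such points, the following statements hold.*

*(a) If the segment from $a$ to $a'$ lies in $Y_k$, then*
$$(a-a')\cdot\big(\zeta_k(a,b)-\zeta_k(a',b')\big)\le\tfrac12|b-b'|_1^2-\tfrac12|a-a'|^2 .$$

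*(b) We have $|\zeta_k(a,b)|\le|a-b|_1+2\tau_k$. If $a_k\to a\neq0$ and $b_k\to b$, then $\zeta_k(a_k,b_k)\to\zeta(a,b)$.*

*(c) There are $\varepsilon_k\to0$, independent of $a$ and $b$, such that $N\cdot\zeta_k(a,b)\le\varepsilon_k|N|$ for all $N\in\mathcal T_{K_{\tau_k}}(a)^\circ$.*

*Proof.* We first note a tangency property. Suppose that a geodesic reaches a point $z\in\partial Y_k\cap(-R,R)^2$ along a segment with unit direction $e$, and continues beyond $z$. Then $e$ is tangent to $\partial Y_k$.

Indeed, the boundary is $C^1$ near $z$. Let $\nu$ be its outer normal, and suppose $e\cdot\nu>0$. The point $z'$ at arclength $r$ after $z$ satisfies $|z'-z|\le r$ and $\nu\cdot(z'-z)\le o(r)$. Hence $|z'-(z-re)|\le(2-c)r$. By concavity of $\Phi_{\tau_k}$, the half-plane $\{\nu\cdot(\,\cdot-z)\le0\}$ is locally contained in $Y_k$. From $z'$, it is reached within $Y_k$ by a step of length $o(r)$ in direction $-\nu$. This gives a path from $z'$ to $z-re$ shorter than $2r$, a contradiction.

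(a) The squared intrinsic distance between the two geodesics is convex. It dominates the squared Euclidean distance and agrees with it at parameter $0$. At parameter $1$, it is at most $|b-b'|_1^2$, because $C\cap[-R,R]^2\subset Y_k$. Comparing its derivative at $0$ with its increment gives the claim.

(b) For the bound, join $a$ to the nearest axis and continue within $C$. Next, $|\zeta_k(a_k,b_k)|\to|a-b|_1$. If $a$ and $b$ lie on one axis, the Euclidean distance provides the matching lower bound. Otherwise, every connecting path meets $\{|z_1|=|z_2|\}$, and by (3.1) it does so within $O(\tau_k)$ of the origin.

It remains to identify the unit direction $e_k$ when $b\ne a$. Say $a=(a_1,0)$, and consider the initial segment up to $b_k$ or to the first boundary point. Along a subsequence, one of two cases occurs.

- Its length is bounded below. Then its limit lies in $C$, so $e_k$ becomes horizontal.
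- Its length tends to zero. Then it ends tangentially at boundary points converging to $a$. Since $\theta'(r)\to1$ as $r\to\infty$, the direction $e_k$ again becomes horizontal.

The vertical line through $a_k$ meets $Y_k$ in a segment. By uniqueness, a geodesic cannot leave this line and return to it. The sign of the first component of $e_k$ is therefore eventually that of $b_1-a_1$.

(c) Let $N\neq0$, and write $\Phi:=\Phi_{\tau_k}$. After reflections, $a$ lies in the closed first quadrant, $\Phi(a)=0$, and $N$ is a positive multiple of $\nabla\Phi(a)$. This includes the case where $a$ is on an axis, since both vectors are then orthogonal to that axis.

Fix $\varepsilon>0$. There is $r>0$, independent of $k$ and $a$, such that $|\nabla\Phi(z)-\nabla\Phi(a)|\le\varepsilon$ whenever $|z-a|\le r\tau_k$. For large $k$, we have $2\delta_k/\varepsilon\le r\tau_k<1$.

Suppose that the initial unit direction $e$ satisfies $\nabla\Phi(a)\cdot e\ge2\varepsilon$. Along $a+\sigma e$, the function $\Phi$ then grows at rate at least $\varepsilon$ until it reaches $2\delta_k$ at some $\sigma^*\le2\delta_k/\varepsilon$. By (3.1), the points with $0<\sigma\le\sigma^*$ lie in the open first quadrant, so none of them is $b$. The geodesic thus follows this ray and hits $\partial Y_k$ transversally, which is impossible.

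Hence $\nabla\Phi(a)\cdot e<2\varepsilon$. Since $|\nabla\Phi|\ge\sqrt2$ and $\zeta_k$ is bounded, (c) follows. ∎

We can now prove the main convergence result.

**Theorem 3.6.** *Let Assumption 3.1 hold. Suppose that $\theta$ is differentiable and $\tau_k/h_k\to\infty$. Then $U_k\to U$ strongly in $H^1_{\rm loc}(\Omega)$, and $U$ is G-stationary.*

*If $\Omega$ is an interval or a box and (3.2) holds at all nodes, then $U_k\to U$ strongly in $H^1(\Omega)$, and $U$ is G-stationary up to the boundary.*

*Proof.* Put $P:=\nabla F(U)$, and fix $0\le\chi\in C_c^\infty(\Omega)$. We show that every $V\in X$ satisfies

$$\limsup_k\tfrac12\!\int\!\chi|\nabla U_k|^2\le\tfrac12\!\int\!\chi|\nabla V|^2+\int\!\chi\,\omega(P;U,V)+c\,\|U-V\|_{L^2(\operatorname{supp}\nabla\chi)},\tag{3.7}$$

where $c$ does not depend on $V$.

First let $V$ be Lipschitz, and take $R>1+\max(M,\|V\|_\infty)$. Choose $\delta_k$ by Corollary 3.4 for a compact neighborhood of $\operatorname{supp}\chi$. Set $Z_x:=\zeta_k(U_{k,x},V(x))$.

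Multiplying the first inequality of Lemma 3.2 by $\chi_x$ and summing gives
$$\sum_x\chi_x|N_x|\le c-\mathcal E(I|u_k|+I|v_k|,I\chi)\le c .$$
By Lemma 3.5(c), $\sum_x\chi_xN_x\cdot Z_x\le c\varepsilon_k$. In view of (3.2), this means
$$-c\varepsilon_k\le\sum_{xy}\kappa_{xy}\langle\chi\rangle[U_k]\cdot[Z]+\sum_{xy}\kappa_{xy}[\chi]\,[U_k]\cdot\langle Z\rangle+\sum_xm_x\chi_xP_{k,x}\cdot Z_x .$$
Corollary 3.4 allows us to apply Lemma 3.5(a) on every edge that contributes. Therefore,

$$
\begin{aligned}
\tfrac12\sum_{xy}\kappa_{xy}\langle\chi\rangle|[U_k]|^2\le{}&\tfrac12\sum_{xy}\kappa_{xy}\langle\chi\rangle|[V]|_1^2+\int\bar\chi\,\bar P_k\cdot\bar Z\\
&+\sum_{xy}\kappa_{xy}[\chi]\,[U_k]\cdot\langle Z\rangle+c\varepsilon_k .
\end{aligned}\tag{3.8}
$$

We pass to the limit in the three terms on the right.

For the first, $|[V]|_1^2=|[V]|^2+2|[V_1]||[V_2]|$. The gradients $\nabla IV$ are uniformly bounded and converge to $\nabla V$ a.e. Hence
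$$\sum_{xy}\kappa_{xy}|[V_1]||[V_2]|\le c\int|\nabla IV_1||\nabla IV_2|\to c\int|\nabla V_1||\nabla V_2|=0 .$$
By (2.1), the first term tends to $\frac12\int\chi|\nabla V|^2$.

For the second, every subsequence has a further subsequence along which $\bar U_k\to U$ and $\bar P_k\to P$ a.e. Lemma 3.5(b) then gives $\limsup\bar P_k\cdot\bar Z\le\omega(P;U,V)$ a.e. The integrands are uniformly bounded, so Fatou's lemma applies.

For the third, use the Cauchy–Schwarz inequality, the bound on $E(U_k)$, and $|Z_x|\le|U_{k,x}-V(x)|_1+2\tau_k$. They bound its upper limit by the last term of (3.7).

Applying (2.1) to the left side of (3.8) proves (3.7) for Lipschitz $V$.

To treat general $V$, define the retraction $\pi\colon\mathbb R^2\to C$ by
$$\pi_1(z):=(z_1-|z_2|)^+-(-z_1-|z_2|)^+,$$
and symmetrically for $\pi_2$. Composition with $\pi$ is continuous on $H^1$, because taking positive parts is. Applying $\pi$ to smooth approximations shows that Lipschitz maps are dense in $X$. Thus (3.7) holds for all $V\in X$.

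The choice $V=U$, together with weak convergence, gives strong convergence in $H^1_{\rm loc}$. If $V=U$ outside a compact subset of $\Omega$, choosing $\chi=1$ near that subset gives (2.2). Finally, let $V-U\in H^1_0$. Choose $\xi_j\in C_c^\infty(\Omega)^2$ converging to $V-U$, apply (2.2) to $\pi(U+\xi_j)$, and let $j\to\infty$.

For a box, the last statement of Corollary 3.4 lets us repeat the proof with $\chi\equiv1$. ∎

**Remark 3.7.** Theorem 3.6 also holds for complementarity constraints, that is, with $C$ and $K_\tau$ intersected with $[0,\infty)^2$. Only Lemma 3.5(c) needs an addition. The map $z\mapsto(z_1^+,z_2^+)$ preserves $Y_k$ and does not increase lengths, so geodesics between points of the quadrant stay in it. The additional normal vectors are normals of the quadrant, and they satisfy $N\cdot\zeta_k\le0$.

## 4 Remarks on the remaining schemes and parameter choices

### 4.1 Necessity of both conditions

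**Theorem 4.1.** *Let $\Omega=(-1,1)^d$ carry the Kuhn triangulations of grid widths $1/n_k\to0$, and let $\tau_k\to0$. Suppose that $\theta$ is not differentiable or that $\tau_k/h_k\not\to\infty$. Then, along a subsequence, there are $U_k$ satisfying Assumption 3.1 with $F=0$ and $P_k=0$ whose limit is not G-stationary.*

*Proof.* At interior nodes, (3.2) is preserved when a one-dimensional solution is extended constantly in $x_2,\dots,x_d$. It therefore suffices to take $d=1$ and produce a limit as in Example 2.3. We drop the index $k$ and write $h=1/n$.

*Case 1: $\tau\le c_1h$ along a subsequence.* Put $\mu:=10c_1$ and $U^0(x):=(2\mu x^+,\mu(h-x)^+)$. Let $U=(u,v)$ minimize $E$ among finite element functions with nodal values in $K_\tau$, with the boundary values of $U^0$, and with
$$|u|\le\tau\ \text{ on }[-1,0],\qquad|v|\le\tau\ \text{ on }[h,1].$$
For $W:=U-U^0$, the inequality $E(U)\le E(U^0)$ gives
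$$\tfrac12\|W'\|_{L^2}^2\le2\mu\,u(0)+\mu\,v(h)\le3\mu\tau .$$
At a node $x\le0$, put $r:=h-x\ge h$. Then
$$v(x)\ge\mu r-\tau-\sqrt{6\mu\tau r}\ge(9-\sqrt{60})\,c_1r>\tau .$$
Similarly, $u(x)>\tau$ at all nodes $x\ge h$.

By (3.1), the additional bounds hold automatically at feasible points near $U$. Hence $U$ is a local minimizer without them, and it satisfies (3.2). These functions converge in $H^1$ to $(2\mu x^+,\mu x^-)$.

*Case 2: $\tau/h\to\infty$ and $\theta$ has a kink.* The curve $\{\Phi_\tau=0\}$ lies in $K_\tau$ and has a corner with turning angle $\alpha\in(0,\pi/2]$, independent of $\tau$. Parametrize it by arclength as $\Gamma(s)$, with this corner at $s=0$ and with nondecreasing first component. All tangents lie in one quadrant, so
$$|\Gamma(s)-\Gamma(s')|\ge|s-s'|/\sqrt2 .$$
As $\tau\to0$, $\Gamma(s)\to(s^+,s^-)$ locally uniformly.

Fix $\lambda\in(1,2]$ with $\lambda\cos\alpha<1$. Put $\ell(s):=h$ for $s\le0$ and $\ell(s):=\lambda h$ for $s>0$. Among all chains $-3=s_0<\dots<s_m=3$, with $m$ free, minimize
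$$\sum_{j=1}^m\big(b_j^2+\ell(s_j)^2\big),\qquad b_j:=|\Gamma(s_j)-\Gamma(s_{j-1})| .$$
A minimizer exists because bounded cost bounds $m$, the cost is lower semicontinuous, and repeated points can be deleted. Dividing a step into four equal arcs shows that $s_j-s_{j-1}\le7h$.

Consider a subchain of arclength $\Lambda$ within $[-3,0]$ or $[0,3]$, and let $\ell$ be the corresponding value $h$ or $\lambda h$. Comparison with $\lceil\Lambda/\ell\rceil$ equal arcs bounds its cost by $2\ell\Lambda+\ell^2\min(1,\ell/\Lambda)$. In particular, it has at most $2\Lambda/\ell+1$ steps. If the tangent turns by at most $\varepsilon$ in its interior, then $\sum b_j\ge\Lambda\cos\varepsilon$. Hence

$$\sum(b_j/\ell-1)^2\le\varepsilon^2\Lambda/\ell+\ell/\Lambda.\tag{4.1}$$

Apply (4.1) with $\Lambda\in[Lh,(L+7)h]$, letting first $k\to\infty$ and then $L\to\infty$. This shows $b_j/\ell\to1$ in two situations:

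- uniformly for steps at a fixed positive distance from $s=0$, because $\tau\to0$;
- for the two steps adjacent to $0$, if $0$ belongs to the chain, because $h/\tau\to0$.

In the second situation, moving the point from $0$ to $-\sigma$ changes the cost at the rate $2h(\lambda\cos\alpha-1+o(1))<0$. So $0$ does not belong to the chain for large $k$.

Thus $\ell$ is constant near every $s_j$. For $0<j<m$, put
$$N:=\Gamma(s_{j+1})-2\Gamma(s_j)+\Gamma(s_{j-1}).$$
Minimality gives $N\cdot\Gamma'(s_j+)\le0\le N\cdot\Gamma'(s_j-)$. Also, $N$ lies in the tangent cone of the convex set $\{\Phi_\tau\ge0\}$ at $\Gamma(s_j)$. At a corner, this cone is generated by $\Gamma'(s_j+)$ and $-\Gamma'(s_j-)$, which forces $N=0$. Elsewhere, $N$ is a nonnegative multiple of $\nabla\Phi_\tau$. In both cases, $N\in\mathcal T_{K_\tau}(\Gamma(s_j))^\circ$.

Relabel the chain so that $s_0<0<s_1$, and set $U(jh):=\Gamma(s_j)$ for $|j|\le n$. There are $O(1+r/h)$ chain points in $[-r,r]$, and the steps outside this interval have length $(1+o(1))\ell$. Hence these indices exist for large $k$, and $U\to(\lambda x^+,x^-)$ uniformly. The functions are uniformly Lipschitz and satisfy (3.2). ∎

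Theorems 3.6 and 4.1 combine as follows.

**Corollary 4.2.** *On the meshes of Theorem 4.1, all limits permitted by Assumption 3.1, for all $F$ and all subsequences, are G-stationary if and only if $\theta$ is differentiable and $\tau_k/h_k\to\infty$. This condition means:*

- *$t_k/h_k^2\to\infty$ for the Scholtes scheme;*
- *$t_k/h_k\to\infty$ for the Steffensen–Ulbrich scheme.*

*It is never satisfied by the Kanzow–Schwartz scheme.*

### 4.2 The relaxation scheme of Kanzow and Schwartz

The counterexamples above use prescribed boundary values. For the Kanzow–Schwartz scheme, a stronger failure occurs with free boundary values. We use the distributed version of [13, Example 4.2]:
$$F(U):=\tfrac12\|U-(1,1)\|_{L^2}^2,\qquad F_h(U):=\tfrac12\sum_xm_x|U_x-(1,1)|^2 .$$
Part (c) below uses the perforation idea of Cioranescu and Murat [10].

**Theorem 4.3.** *Let $\theta(r)=|r|+2$ and $\Omega=(-1,1)^d$. Take any admissible meshes with $h_k\to0$, and any $\tau_k\in(0,1)$ with $\tau_k\to0$.*

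*(a) Every partition of the nodes into two sets yields a different strict local minimizer of P$(h_k,\tau_k)$.*

*(b) If $d=1$ and $\xi\in(-1,1)$, some sequence of these minimizers converges to a control that switches exactly at $\xi$. For $\xi\ne0$, this control is not G-stationary.*

*(c) If $d\ge2$ and $\sigma\in(0,1)$, some sequence of these minimizers converges weakly to the constant $(\sigma,0)$. This limit is not even weakly stationary in the sense of Lemma 2.2(a).*

*Proof.* (a) For a set $A$ of nodes, let $y_A$ vanish at all other nodes and solve
$$\mathcal E(y_A,\varphi_x)+m_x(y_A(x)-1)=0\qquad(x\in A).$$
The discrete maximum principle gives $0<y_A\le1$ on $A$. Testing with $y_A$ gives $\mathcal E(y_A,y_A)\le|\Omega|$.

For a partition $(A,B)$, set $U:=(\tau,\tau)+(1-\tau)(y_A,y_B)$. Near $U$, the constraints reduce to $u\le\tau$ on $B$ and $v\le\tau$ on $A$. The derivative of the objective with respect to $u_x$ is zero on $A$. On $B$, it equals $(1-\tau)(\mathcal E(y_A,\varphi_x)-m_x)<0$. The symmetric statements hold for $v$. Thus $U$ is the unique solution of this strictly convex local problem.

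For (b) and (c), let $D$ be the interval $[\xi,1]$ or a finite union of disjoint closed balls in $\Omega$. Let $B$ consist of the nodes in $D$. As $h\to0$, the functions $y_A$ and $y_B$ converge in $H^1$ to the minimizers $y$ and $\tilde y$ of $\int|\nabla y|^2+(y-1)^2$ that vanish on $D$ and outside $D$, respectively. This is the usual Galerkin argument: weak limits satisfy the constraint, and smooth functions vanishing near the constraint set are dense in the constrained space.

(b) For $D=[\xi,1]$, the one-sided slopes of $(y,\tilde y)$ at $\xi$ have moduli $\tanh(1+\xi)$ and $\tanh(1-\xi)$. By Lemma 2.2(b), G-stationarity requires $\xi=0$.

(c) Divide $\Omega$ into $l^d$ equal cubes, and let $D$ consist of the concentric balls of radius $r\le1/(2l)$. By symmetry and uniqueness, $y$ is the same function on each cube. Its mean depends continuously on $r$. It tends to $1$ as $r\to0$, because points have zero capacity for $d\ge2$. For $r=1/(2l)$, it is $O(l^{-2})$ by Poincaré's inequality.

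For large $l$, we can therefore choose $r$ so that the mean is $\sigma$. Poincaré's inequality on the cubes and balls gives $(y,\tilde y)\to(\sigma,0)$ in $L^2$ as $l\to\infty$. A diagonal sequence, with $l$ growing slowly with $k$, converges weakly in $H^1$ to this constant. Lemma 2.2(a) would require $(\sigma-1)\sigma=0$, which is false. ∎

On a fixed mesh, the minimizers in (a) converge as $\tau\to0$ to $(y_A,y_B)$. The same argument shows that this is a strict local minimizer of the unrelaxed problem. It has no biactive node and is therefore strongly stationary. So the failure occurs even though the best finite-dimensional stationarity guarantee is attained.

## 5 Final remarks

Within the class considered, two features decide whether first-order points locate the switching interface correctly: differentiability of the profile, and a width that dominates the mesh size. For Scholtes' scheme, the guarantee requires keeping $t$ large compared with $h^2$. Driving $t$ to zero on each mesh before refining gives it up.

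G-stationarity is a first-order condition and admits saddle points. On a biactive set of positive measure, it corresponds only to weak stationarity. For instance, the constants $(\sqrt t,\sqrt t)$ are KKT points of Scholtes' scheme for the problem of Section 4.2, and they converge to zero. The uniform bounds in Assumption 3.1 are hypotheses. We have not treated graded meshes, meshes violating the sign condition, or convergence up to the boundary in domains other than boxes.
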